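# Informational cost of ranking hash values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced prefix tree of $n$ independent uniformly random hash values takes about 2.33275 bits per element and returns the rank of each stored value. We ask whether this cost is necessary. For counting the values with a given prefix it is, up to one bit in total. For ranking, that is, for monotone minimal perfect hashing of random keys, it is not. The optimal average length is $\rho n+O(\lg n)$ bits, where $\rho$ is a computable constant with $1.6617<\rho<2.118$. So keeping the order costs strictly more than the $\lg e\approx1.4427$ bits per element of minimal perfect hashing, and strictly less than the tree. The same constant applies to random sets of $w$-bit values when $w=O(\lg n)$ and $w-\lg n\to\infty$. There, $\rho+\varepsilon$ bits per element suffice with constant query time, for every fixed $\varepsilon>0$. We do not determine $\rho$ within the interval.

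## 1 Introduction

A fixed function with $n$ possible outputs is injective on $n$ independent, identically distributed arguments with probability at most $n!/n^n$. Naming a function which distinguishes $n$ hash values therefore takes on average at least
$$\lg\frac{n^n}{n!}=n\lg e-O(\lg n)\tag{1}$$
bits, where $\lg=\log_2$. Minimal perfect hashing attains this rate [2, 3]. However, it assigns positions in an arbitrary order. To address a table sorted by hash value, we need the *rank* of each element.

Prefix trees provide it. Duda [1] studied the minimal prefix tree distinguishing $n$ infinite random bit sequences, whose entropy $H_n$ is about $2.77544n$. Following a suggestion of J. D. Allen, he then erased the direction taken at each node with one child. This *reduced tree* has entropy $H'_n\approx2.33275n$. Both rates hold up to tiny oscillations. The leaves of the reduced tree are still sorted, so it returns ranks. How much of the distance from 1.4427 to 2.33275 pays for the order, and how much pays for using a tree?

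A function returning the ranks of stored keys, and anything on other arguments, is called a monotone minimal perfect hash function [4]. In that literature the reduced tree is known as the hollow trie [5]. The worst case takes $\Theta(n\lg\lg\lg u)$ bits for a wide range of universe sizes $u$ [4, 6, 7]. For uniformly random keys, the practical structure LeMonHash uses 2.915 bits per key, or 2.902 after tuning [8]. To our knowledge, the best bounds for random keys have been (1) and Duda's $H'_n$. The closest separation result is due to Hajek [9]: separating Poisson points by intervals takes more information than separating them by arbitrary sets. It does not cover ranking, because the set of arguments receiving a given rank need not be an interval.

Let us read the hash values as $n$ independent uniform points of $[0,1)$. We call them *keys* and sort them as $X=(x_1<\dots<x_n)$. A function $f$ *ranks* $X$ if $f(x_i)=i$ for all $i$. A *scheme* consists of a prefix-free set of binary words, each naming a measurable function, and an encoder which almost surely chooses a word whose function ranks $X$. The number $n$ is known to the decoder. Denote by $L_n$ the infimum of the average word length. Free shared randomness does not reduce $L_n$, since a favorable outcome can be fixed in advance.

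We will see that $L_n=\rho n+O(\lg n)$ for a computable constant $\rho$, and that
$$1.6617\approx\lg\frac{2e}{e-1}\ \le\ \rho\ \le\ \lg\Big(e\sum_{j\in\mathbb Z}e^{-\pi^2j^2/8}\Big)\approx2.1179.\tag{2}$$
Thus the order costs at least 0.219 bits per element, and more than 0.21 bits of the reduced tree can be saved. We first identify a task for which the tree is optimal. Then we establish the constant, prove both bounds, and pass to finite hash values and constant time queries. Table 1 collects the rates.

## 2 Optimality of the reduced tree for prefix counting

In *prefix counting*, a query is a finite bit string $v$. If some key begins with $v$, the answer must be the number of such keys. Otherwise it is arbitrary. *Weak prefix search* asks instead for the interval of their ranks, and so is at least as hard. Its worst-case space was studied in [10]. Schemes for both tasks are defined as for ranking.

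The reduced tree solves both. Follow $v$ from the root, ignore its bit at every node with one child, and stop when $v$ ends or a leaf is reached. The leaves below the final node give the answer. A Shannon code stores this tree in less than $H'_n+1$ bits on average.

Conversely, take any scheme for prefix counting. Append to its word the direction at each one-child node of the minimal prefix tree, in preorder. Given the reduced tree, these directions are independent fair bits, so their expected number is $H_n-H'_n$.

The extended word determines the minimal prefix tree. Suppose we have reached a node $v$ known to hold $k\ge2$ keys, and query $v0$ and $v1$. If $v$ has two children, both answers are true and lie in $\{1,\dots,k-1\}$. If it has one child, one of the answers is $k$. So we can tell the cases apart, and in the second case we read the next appended bit.

The procedure knows when to stop reading, so the extended words are prefix-free. Their average length is therefore at least $H_n$. Subtracting $H_n-H'_n$ gives the following.

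**Theorem 1.** *For $n$ independent uniform keys, the optimal average lengths for prefix counting and for weak prefix search both lie in $[H'_n,H'_n+1)$.*

A cheaper way of ranking must therefore give up exact prefix counts.

## 3 Informational content of ranking

It is convenient to let functions answer at random. A *ranker* is a tuple $p=(p_1,\dots,p_n)$ of nonnegative measurable functions with $\sum_ip_i(x)\le1$. We think of $p_i(x)$ as the probability of answering $i$ at $x$. A *mixture* $Q$ is a probability distribution on a jointly measurable family of rankers. Put
$$S_Q(X)=\int\prod_{i=1}^np_i(x_i)\,dQ(p),\qquad R_n=\inf_Q\ \mathbb E\big[-\lg S_Q(X)\big],\qquad R_0=0.\tag{3}$$
We call $S_Q\le1$ the *score* of $Q$, and the expectation its *cost*. This is a continuous form of hypergraph entropy [11].

The constant ranker $p_i\equiv1/n$ shows that $R_n\le n\lg n$. Random answers help already for two keys: the ranker $(1-x,x)$ costs $\lg e$ bits, while $H'_2=2$.

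Any scheme gives a mixture. Assign weight $2^{-|c|}$ to the function named by the word $c$, and any remaining weight to the zero ranker. The score is at least the weight of the encoder's word, so $R_n\le L_n$.

For the opposite direction we use the usual search through random functions (see e.g. [12]). Take $Q$ of cost at most $R_n+1$ and draw a step function $F$ as follows.

1. Choose a depth $d\ge1$ with probability $2^{-d}$, and choose $p$ according to $Q$.
2. Label the $2^d$ dyadic cells independently. A cell gets label $i$ with probability equal to the average of $p_i$ over it. Any remaining probability goes to label 1.

Let $h\ge1$ be the first depth at which all keys lie in different cells, and let $C_1<\dots<C_n$ be these cells. Since $\Pr(h>d)\le n^22^{-d}$, we have $\mathbb Eh=O(\lg(n+1))$. Given the cells, the keys are independent and uniform in them. Hence
$$s(X):=\Pr(F\text{ ranks }X\mid X)\ \ge\ 2^{-h}\,\mathbb E\big[S_Q(X)\mid C_1,\dots,C_n\big].$$
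Jensen's inequality gives $\mathbb E[-\lg s(X)]\le R_n+1+\mathbb Eh$.

Now draw independent copies $F_1,F_2,\dots$, and let $J$ be the index of the first one which ranks $X$. Then $\mathbb E[J\mid X]=1/s(X)$, so $\mathbb E\lg J\le R_n+1+\mathbb Eh$. Fix a list for which this inequality holds. Store $J$ with the Elias code [13], whose length is at most $\lg J+2\lg(1+\lg J)+1$. Using Jensen's inequality and $R_n\le n\lg n$ for the middle term, we obtain
$$R_n\le L_n\le R_n+O(\lg(n+1)).\tag{4}$$
Every function in the list reads only finitely many leading bits of its argument. We will use this in Section 7.

## 4 Asymptotic behavior and the constant $\rho$

Let us first compare a large instance with smaller ones. Reveal the keys of some fixed ranks. The remaining keys form blocks between them. Given the revealed keys, the blocks are independent, and each is a uniform sample from its interval.

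Take $Q$ of finite cost, and let $\pi_j(p)$ be the product of $p_i(x_i)$ over block $j$. Dropping the factors of the revealed keys, which are at most 1, gives
$$S_Q(X)\le\int\prod_j\pi_j\,dQ=\prod_j\int\pi_j\,dQ_j,\tag{5}$$
where $Q_j$ is the probability measure proportional to $\pi_1\cdots\pi_{j-1}Q$. Given the revealed keys and the earlier blocks, $Q_j$ is a fixed mixture. Restrict it to the interval and the ranks of block $j$. The conditional expectation of $-\lg\int\pi_j\,dQ_j$ is then at least the optimal cost of that block. Revealing one key, we get
$$R_{m+k+1}\ge R_m+R_k.\tag{6}$$

For a reverse inequality take $N=2n+1$ keys and cut $[0,1)$ into $N^4$ equal cells. Choose a cell uniformly and answer $n+1$ on it. On its two sides use independent, rescaled draws from a mixture $Q$ for $n$ keys, adding $n+1$ to the answers on the right. Finally, mix this construction half and half with the constant ranker.

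Suppose the middle key is alone in its cell. Given this event and the cell, both sides hold $n$ uniform keys, and the score is at least the product of their scores divided by $2N^4$. The opposite event has probability at most $N^{-2}$, and there the score is at least $N^{-N}/2$. Consequently
$$R_{2n+1}\le2R_n+4\lg(2n+1)+2.\tag{7}$$

Put $A_n=R_{n-1}$. By (6) this sequence is superadditive, so by Fekete's lemma $A_n/n$ tends to its supremum $\rho$. By (7), $A_{2n}\le2A_n+4\lg(2n)+2$. Repeated doubling gives
$$\frac{A_n}{n}\le\rho\le\frac{A_n}{n}+\sum_{j\ge1}\frac{4\lg n+4j+2}{2^jn}=\frac{A_n+4\lg n+10}{n}.\tag{8}$$

It remains to make the problem finite. Define $R_n(u)$ as in (3), but for a uniformly random $n$-element subset of $\{1,\dots,u\}$. Let $u\ge n^4$, and identify these numbers with $u$ equal cells of $[0,1)$. The probability $\delta$ that two keys share a cell satisfies $\delta\,n\lg n\le1$.

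Average the rankers of a mixture over the cells. Jensen's inequality, on the event that no cell is shared, gives $(1-\delta)R_n(u)\le R_n$. Since $R_n(u)\le n\lg n$, we get $R_n(u)\le R_n+1$. Conversely, mixing a discrete mixture half and half with the constant ranker gives $R_n\le1+R_n(u)+\delta\,n\lg n$. Thus
$$|R_n(u)-R_n|\le2\qquad\text{for }u\ge n^4.\tag{9}$$

On a finite universe, drawing the labels independently turns a ranker into a mixture of the $T=n^u$ ordinary functions, without lowering its score. Rounding their weights up to multiples of $1/T$ and normalizing loses at most one bit. So a finite search finds $R_n(n^4)$ up to a known constant. Together with (4), (8) and (9), this proves the following.

**Theorem 2.** *For independent uniform keys, $L_n=\rho n+O(\lg n)$, where $\rho=\sup_nR_n/(n+1)$. The constant $\rho$ can be computed to any prescribed accuracy.*

This search is far too large to carry out, so we now bound $\rho$ analytically.

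## 5 Short gaps and comparison with minimal perfect hashing

The argument behind (1) only uses how many key sets one function can serve. It cannot see the cost of order, because cutting the range into $n$ equal intervals ranks exactly a fraction $n!/n^n$ of all key sets. However, those sets have unusually few short gaps. We will therefore give extra weight to short gaps, and bound the total weight served by any ranker.

Rescale the keys to $[0,n]$. Then $X$ has density $n!/n^n$ on $\Delta=\{0<x_1<\dots<x_n<n\}$. Writing $z_+=\max(z,0)$, define
$$\beta=\frac1{e-1},\qquad\psi(g)=(1+\beta)(1-g)_+,\qquad\Psi(X)=\sum_{i=1}^{n-1}\psi(x_{i+1}-x_i).$$
The function $\psi$ is nonnegative, nonincreasing and convex. Each gap exceeds $t\in[0,1]$ with probability $(1-t/n)^n\le e^{-t}$. Since $1+\beta=e\beta$,
$$\mathbb E\Psi\ge(n-1)(1+\beta)\int_0^1(1-e^{-t})\,dt=(n-1)\beta.\tag{10}$$

Fix a ranker $p$, and set $x_0=0$, $x_{n+1}=n$. We measure the distances from $x_i$ to its neighbors and to both ends of the range by the mass of $p_i$:
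$$a_i=\int_{x_i}^{x_{i+1}}p_i,\qquad b_i=\int_{x_{i-1}}^{x_i}p_i,\qquad l_i=\int_0^{x_i}p_i,\qquad r_i=\int_{x_i}^np_i.$$
The condition $\sum_ip_i\le1$ implies
$$a_i+b_{i+1}\le x_{i+1}-x_i,\qquad\sum_i(l_i+r_i)\le n.$$
By monotonicity and convexity, $\psi(x_{i+1}-x_i)\le\frac12\psi(2a_i)+\frac12\psi(2b_{i+1})$. Summing, and using $\psi\ge0$ for the two end terms, we get
$$\Psi-\beta n\le\frac{U+V}2,\quad\text{where}\quad U=\sum_{i=1}^n\big(\psi(2b_i)-2\beta r_i\big),\quad V=\sum_{i=1}^n\big(\psi(2a_i)-2\beta l_i\big).\tag{11}$$

The $i$-th term of $U$ depends only on $x_{i-1}$ and $x_i$, so we can integrate out one key at a time. Fix $x_{i-1}$ and put $s=2\int_{x_{i-1}}^np_i$. Substituting $y=2b_i$, for which $dy=2p_i(x_i)\,dx_i$ and $2r_i=s-y$, gives
$$\int_{x_{i-1}}^np_i(x_i)\,e^{\psi(2b_i)-2\beta r_i}\,dx_i=\frac12I(s),\qquad I(s)=e^{-\beta s}\int_0^se^{\psi(y)+\beta y}\,dy.$$
The ranker now enters only through the number $s$.

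For $s\le1$ we have $I(s)=e^{1+\beta-\beta s}(1-e^{-s})$. Its derivative has the sign of $1-\beta(e^s-1)$, which is nonnegative there. Hence $I(s)\le I(1)=e-1=1/\beta$. For $s\ge1$,
$$I(s)=e^{-\beta s}\Big(\frac{e^\beta}\beta+\frac{e^{\beta s}-e^\beta}\beta\Big)=\frac1\beta.$$
Integrating over $x_n,x_{n-1},\dots,x_1$ in this order, we conclude that
$$\int_\Delta e^U\prod_ip_i(x_i)\,dx\le(2\beta)^{-n}.$$
By reflection, integrating over $x_1,\dots,x_n$ gives the same bound for $e^V$. Now (11) and the Cauchy–Schwarz inequality yield
$$\int_\Delta e^\Psi\prod_ip_i(x_i)\,dx\le\Big(\frac{e^\beta}{2\beta}\Big)^n.\tag{12}$$

This holds for every ranker, so it can be averaged over any mixture $Q$. By Jensen's inequality,
$$\mathbb E\Psi+\mathbb E\ln S_Q\le\ln\mathbb E\big[e^\Psi S_Q\big]\le\ln\frac{n!}{n^n}+\beta n-n\ln(2\beta).$$
Inserting (10) and using $\beta\lg e<1$, we arrive at the lower bound.

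**Theorem 3.** *For $n\ge1$ independent uniform keys,*
$$L_n\ge R_n\ge\lg\frac{n^n}{n!}+n\lg\frac2{e-1}-1.$$
*In particular, $\rho\ge\lg\frac{2e}{e-1}>1.6617$.*

The first term is the bound (1) for minimal perfect hashing. The second shows that order adds more than $0.219$ bits per element.

## 6 Noisy Fourier description and comparison with the reduced tree

For the upper bound we describe the counting function of the keys only roughly, and let the ranker guess around the resulting estimate. Estimating ranks and then correcting them is the idea of [8]. Charging for a model plus the logarithmic loss of its predictions appears in [14]. Our model is the Gaussian test channel from the rate-distortion theory of the Wiener process [15]. Only second moments will be needed, so no normal approximation is involved.

Let $y_1,\dots,y_n\in[0,1)$ be the keys before sorting. For $k\ge1$ put
$$c_k(x)=\sqrt2\cos(\pi kx),\qquad s_k(x)=\sqrt2\sin(\pi kx),\qquad m=\frac n2,\qquad\eta_k=\Big(1-\frac{k^2}{m^2}\Big)_+.$$
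For $k<m$ consider the noisy coefficients
$$W_k=\sum_{j=1}^nc_k(y_j)+Z_k.$$
The $Z_k$ are centered Gaussians of variance $n(1-\eta_k)/\eta_k$, independent of each other and of the keys. Thus $\mathbb EW_k^2=n/\eta_k$. For $k\ge m$ set $Z_k=0$. From $W=(W_k)_{k<m}$ we estimate the rank of a key $x$ by
$$\mu_W(x)=1+(n-1)x+\sum_{k<m}\eta_k\big(W_k-c_k(x)\big)\frac{s_k(x)}{\pi k}.$$

Let us find its error. Condition on $y_1=x$ and write $\xi_k=\sum_{j\ge2}c_k(y_j)$. These variables are centered and uncorrelated, with variance $n-1$. The cosine expansion of the indicator of $[0,x)$ gives, in mean square,
$$\operatorname{rank}(y_1)=1+(n-1)x+\sum_{k\ge1}\xi_k\frac{s_k(x)}{\pi k}.$$
Since $W_k-c_k(x)=\xi_k+Z_k$,
$$\operatorname{rank}(y_1)-\mu_W(y_1)=\sum_{k\ge1}\big((1-\eta_k)\xi_k-\eta_kZ_k\big)\frac{s_k(x)}{\pi k}.$$
The brackets are uncorrelated, with variance at most $n(1-\eta_k)^2+n\eta_k(1-\eta_k)=n(1-\eta_k)$. Averaging over $x$, we get
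$$\mathbb E\big(\operatorname{rank}(y_1)-\mu_W(y_1)\big)^2\le\frac n{\pi^2}\sum_{k\ge1}\min(k^{-2},m^{-2})\le\frac n{\pi^2}\cdot\frac2m=\frac4{\pi^2},\tag{13}$$
where the sum was bounded by the integral over $(0,\infty)$.

Now define
$$p^W_i(x)=\frac1\Theta\exp\Big(-\frac{\pi^2}8\big(i-\mu_W(x)\big)^2\Big),\qquad\Theta=\sum_{j\in\mathbb Z}e^{-\pi^2j^2/8}\approx1.59684.$$
This is a ranker. Indeed, by Poisson summation,
$$\sum_{i\in\mathbb Z}e^{-\pi^2(i-\mu)^2/8}=\sqrt{8/\pi}\,\sum_{k\in\mathbb Z}e^{-8k^2}\cos(2\pi k\mu),$$
which is largest at $\mu=0$. By (13) and symmetry, for every $j$,
$$\mathbb E\big[-\ln p^W_{\operatorname{rank}(y_j)}(y_j)\big]\le\ln\Theta+\tfrac12.\tag{14}$$

A mixture may not depend on the keys. So let $Q$ be the law of $p^W$ when the $W_k$ are instead independent centered Gaussians of variance $n/\eta_k$. Let $\Lambda$ be the density of the true $W$, given the keys, divided by this reference density. In $\mathbb E\ln\Lambda$ the quadratic terms cancel, leaving
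$$\mathbb E\ln\Lambda=\sum_{k<m}\frac12\ln\frac1{1-\eta_k}=\sum_{k<m}\ln\frac mk\le\int_0^m\ln\frac mt\,dt=\frac n2.\tag{15}$$
By change of measure,
$$S_Q(X)=\mathbb E\Big[\Lambda^{-1}\prod_{j=1}^np^W_{\operatorname{rank}(y_j)}(y_j)\ \Big|\ X\Big].$$
Jensen's inequality, (14) and (15) give $\mathbb E[-\ln S_Q]\le n(1+\ln\Theta)$. With (4), this is the upper bound.

**Theorem 4.** *For $n\ge1$ independent uniform keys, $R_n\le n\lg(e\Theta)$ and $L_n\le n\lg(e\Theta)+O(\lg(n+1))$. In particular, $\rho\le\lg(e\Theta)<2.118$.*

About 0.721 bits per element pay for the estimate, and about 1.397 for making it exact.

## 7 Finite hash values and constant query time

Let the keys now be a uniformly random $n$-element set of $w$-bit strings. Put $u=2^w$, and assume $w=O(\lg n)$ and $u/n\to\infty$.

As in Section 3, every scheme has average length at least $R_n(u)$. Fix $m$ with $R_m\ge2$, and reveal every $(m+1)$-st key. Given these keys, the blocks are independent uniform subsets of their ranges, so (5) applies.

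The lengths of the $n+1$ runs of unused strings are exchangeable. The first is less than $m^4$ with probability at most $m^4n/u$. Hence the same bound holds for the probability that a given block has a range of fewer than $m^4$ strings. By (9),
$$R_n(u)\ge\Big\lfloor\frac n{m+1}\Big\rfloor\Big(1-\frac{m^4n}u\Big)(R_m-2).$$
Letting first $n$ and then $m$ grow, we obtain $R_n(u)\ge(\rho-o(1))n$.

For the construction we use two published structures on a RAM with $w$-bit words.

- A string of length $B$ over a fixed alphabet, with empirical entropy $H$ per symbol, can be stored in $BH+o(B)$ bits with constant time access, rank and select [16].
- A minimal perfect hash function for $N$ keys can be stored in $O(N+w)$ bits with constant evaluation time [3].

Fix $t\ge2$. Split the keys by their leading bits into $B$ buckets, where $B$ is a power of two with $t\le n/B<2t$. The size $K$ of a bucket satisfies $\Pr(K=k)\le(2t)^k/k!$, by a union bound.

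For each $k\ge1$ fix the list of step functions from Section 3, and let $J_k$ be its first correct index for $k$ infinite keys. By Section 3 and (8), the Elias code of $J_k$ has average length at most $\rho k+O(\lg(k+1))$.

Fix a cutoff $M$. Give a bucket the symbol $(k,j)$ if it has $k\le M$ keys and the first function of the list which ranks their suffixes has index $j\le M$. Empty buckets get the symbol $(0,1)$. All other buckets are *exceptional* and share one extra symbol.

The finitely many functions involved read a bounded number of bits. The suffix length tends to infinity, so for each $k\le M$ the joint law of these bits converges to that for infinite keys. Therefore
$$\limsup_{n\to\infty}\mathbb E\big[K\lg(2K);\text{ exceptional}\big]\le\sum_{k\ge1}k\lg(2k)\frac{(2t)^k}{k!}\big(\mathbf 1_{k>M}+\Pr(J_k>M)\big).\tag{16}$$
By dominated convergence we can choose $M$ so that the right side is below 1.

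A symbol can be encoded by a flag bit, followed for nonexceptional buckets by the Elias codes of $k+1$ and $j$. For large $n$ its entropy is thus at most $\rho n/B+O(\lg t)$. By concavity, this also bounds the expected empirical entropy of the string of symbols. We store that string with the first structure above.

Exceptional buckets are handled as in [8], by storing local ranks explicitly. Write their sizes in unary, with select support. Group their keys by $r=\lceil\lg K\rceil$. For each group keep a minimal perfect hash function and a table of $r$-bit local ranks. By (16), all this takes $O(B+\lg^2n)$ bits on average.

A query first counts the keys in earlier buckets. This needs one rank operation per alphabet symbol and one select operation on the unary string. It then adds the local rank. For an ordinary bucket this comes from the step function named by the symbol. For an exceptional bucket it comes from the table for its size, which one more select operation provides.

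The total average space is $\rho n+O(n\lg t/t)+o(n)$. Taking $t$ large gives the last result.

**Theorem 5.** *Let the keys be a uniformly random $n$-element set of $w$-bit strings, with $w=O(\lg n)$ and $w-\lg n\to\infty$. Ranking them requires $(\rho-o(1))n$ bits on average. For every fixed $\varepsilon>0$ and all large $n$, there is a structure of average size at most $(\rho+\varepsilon)n$ bits which ranks every key in worst-case time $O_\varepsilon(1)$ on a RAM with $w$-bit words.*

## 8 Conclusions

For uniformly random hash values, distinguishing, ranking and prefix counting have three different costs. The entropy of the reduced prefix tree is the cost of the last one. Ranking lies strictly between the other two, and its rate can be approached with constant time queries.

The value of $\rho$ within (2) remains open, and we do not claim that either bound is tight. The lower bound weights only single gaps, and the upper bound uses only a linear estimate. The constants in Section 7 also make that structure impractical. Theorem 4 suggests what a practical method below 2.33275 bits per element could store: a coarse smooth estimate of the ranks, followed by compressed corrections.

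**Table 1.** Asymptotic average bits per element for uniformly random hash values.

| Task or structure | Bits per element | Source |
|---|---|---|
| Distinguishing in any order, optimal | 1.4427 | [2, 3] |
| Ranking, lower bound | 1.6617 | Theorem 3 |
| Ranking, upper bound | 2.118 | Theorem 4 |
| Reduced tree, optimal for prefix counting | 2.33275 | [1], Theorem 1 |
| Minimal prefix tree | 2.77544 | [1] |
| Ranking with LeMonHash, tuned | 2.902 | [8] |
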